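# When Can the Relaxation Term of a Semimonotone Mapping Be Removed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a separable reflexive Banach space, and let $T:X\to X^*$ be continuous and bounded on bounded sets. We prove that $T$ is the diagonal of a jointly continuous semimonotone mapping on every bounded closed convex set if and only if, on every such set, it is generalized relaxed monotone with a weakly lower semicontinuous term $\alpha(x,y)\ge -o(\|x-y\|)$ as $x,y$ approach a common point. This condition holds for every Brezis pseudomonotone operator whose derivative is uniformly continuous on bounded sets. On the other hand, we construct a $C^1$ pseudomonotone operator on a Hilbert space that is generalized relaxed monotone on every ball but is not the diagonal of a semimonotone mapping on any ball. We also determine when the monotone parts can be taken to be derivatives of convex functions, and we give an application to vector problems in $\mathbb R^N$ with the coordinate order.

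## 1. Introduction

Operators $Tu=A(u,u)$, with $A$ monotone in one variable and compact in the other, go back to Browder [1] and, under weaker continuity assumptions, to Leray and Lions [2]. Brezis [3] replaced this structure by pseudomonotonicity. Chen [4] studied variational inequalities for semimonotone mappings, for which $A(u,\cdot)$ is monotone and $A(\cdot,v)$ is completely continuous. We use the word in his sense. Fang and Huang [5] relaxed the monotonicity by a homogeneous term, and Zheng [6] treated vector problems. Khan [7] allowed a term $\alpha(x,y)$ that is $o(t)$ along each ray $x+t(y-x)$.

All these variational inequalities depend on $A$ only through its diagonal $A(u,u)$. A relaxation term therefore gives a new problem only if no mapping without such a term has the same diagonal. This raises the question studied here: *when can the relaxation term be absorbed into the compact variable?*

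The closest work known to us is that of Kasyanov [8]. He proves that a monotone plus a completely continuous operator has semibounded variation in the sense of Dubinskii [9]. He also shows that such sums, Dubinskii's operators, and pseudomonotone operators form three distinct classes. We know of no earlier result that constructs a semimonotone mapping from a relaxed monotonicity inequality.

In this paper we answer the question on bounded sets, for continuous operators on a separable reflexive space that are bounded on bounded sets. In that setting, Khan's condition with a weakly lower semicontinuous term is equivalent to pseudomonotonicity (Proposition 8). A jointly continuous representation without relaxation exists exactly when the term can be chosen small uniformly in the direction (Theorem 10). This covers the weakly lower semicontinuous terms of Fang and Huang and those of Dubinskii. It also covers all pseudomonotone operators whose derivative is uniformly continuous on bounded sets (Theorem 11). Theorem 12 characterizes the representations by convex potentials. Example 13 shows that Khan's terms cannot always be removed, even if joint continuity is given up.

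Our uniformity condition resembles Spingarn's strict submonotonicity [10]. The construction borrows from Fitzpatrick's convex representation of monotone operators [11], the monotonicity of saddle operators [12], and Mosco convergence [13].

## 2. Preliminaries

Throughout, $X$ is a real separable reflexive Banach space, and $K,K'$ denote nonempty bounded closed convex subsets of $X$. Norm and weak convergence are written $\to$ and $\rightharpoonup$. Until Corollary 15 we work with the scalar order and the kernel $\eta(y,x)=y-x$.

**Definition 1.** A function $\alpha:K\times K\to\mathbb R$ is a *relaxation term* if $\alpha(\cdot,y)$ is weakly lower semicontinuous for every $y$ and
$$\lim_{t\to0^+}\frac{\alpha(x,x+t(y-x))}{t}=0,\qquad x,y\in K. \tag{1}$$
It is *uniform* if, for all $u\in K$ and $\varepsilon>0$, we have $\alpha(x,y)\ge-\varepsilon\|x-y\|$ whenever $x,y\in K$ are close enough to $u$ in norm.

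**Definition 2** (see [4, 7]). An operator $T$ is *generalized relaxed monotone* on $K$ if, for some relaxation term $\alpha$,
$$\langle Ty-Tx,y-x\rangle\ge\alpha(x,y),\qquad x,y\in K. \tag{2}$$
A mapping $A:K\times K\to X^*$ is *generalized relaxed semimonotone* if:

- (i) each $A(u,\cdot)$ is weakly continuous along segments and satisfies (2), with $\alpha$ independent of $u$;
- (ii) $u_n\rightharpoonup u$ implies $A(u_n,v)\to A(u,v)$ for every $v$.

If $\alpha=0$, we call $A$ *semimonotone*. We call $A$ *jointly continuous* if $u_n\rightharpoonup u$ and $v_n\to v$ imply $A(u_n,v_n)\to A(u,v)$. Its *diagonal* is $u\mapsto A(u,u)$.

**Remark 3.** Condition (1) gives $\alpha(x,x)=0$. Weak lower semicontinuity is a hypothesis of the existence theorems in [7]. They also assume convexity or concavity in $y$, which we do not require. The following terms are uniform.

- (i) $\alpha_0(y-x)$, where $\alpha_0:X\to\mathbb R$ is weakly lower semicontinuous and positively homogeneous of degree $s>1$, as in [5]. Indeed, $\alpha_0$ is bounded below on the unit ball.
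- (ii) Dubinskii's terms $-\omega(\mathsf p(y-x))$, where $\mathsf p$ is a compact seminorm, $\omega$ is continuous, and $\omega(t)=o(t)$.

We need two facts from Banach space theory.

**Lemma 4** (see [14] and [15, Chapter II]).

- (i) $X$ is isomorphic to a closed subspace of a reflexive space $Z$ with a Schauder basis.
- (ii) Every separable reflexive space has an equivalent norm such that both it and its dual norm are locally uniformly rotund.

We regard $X$ as a subspace of $Z$, and give each of them a norm as in (ii). The squares of these norms and of their duals are strictly convex and of class $C^1$. Moreover, weak convergence together with convergence of the norms implies norm convergence. Put $j(z)=\|z\|_Z^2$. Let $S_m$ be the partial sum projections of the basis, and let $\beta=\sup_m\|S_m\|$.

Fix a sequence $(g_k)$ dense in the unit ball of $X^*$, and put
$$Cx=\sum_k2^{-k}\langle g_k,x\rangle g_k,\qquad |x|_0^2=\langle Cx,x\rangle .$$
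The operator $C$ is compact, and the norm $|\cdot|_0$ metrizes the weak topology on bounded sets.

**Lemma 5.** *Let $(\lambda_m)$ be a finitely supported probability vector, $w\in Z$, and $y=\sum_m\lambda_mS_mw$. For every $\theta\in(0,1)$,*
$$\sum_m\lambda_m\|S_mw\|_Z\le\frac{2\beta}{\theta}\|y\|_Z+\beta\theta\|w\|_Z .$$

*Proof.* Put $\mu_k=\sum_{m\ge k}\lambda_m$. The $k$th coordinate of $y$ is $\mu_k$ times that of $w$. If $\mu_m\ge\theta$, summation by parts gives
$$S_mw=\mu_m^{-1}S_my-\sum_{k<m}(\mu_{k+1}^{-1}-\mu_k^{-1})S_ky .$$
Hence $\|S_mw\|_Z\le2\beta\|y\|_Z/\theta$. The remaining indices have total weight less than $\theta$. $\square$

**Definition 6.** Let $T:K\to X^*$ be bounded. Let $\mathcal N_K$ be the weak closure of
$$\{(x,Tx,\langle Tx,x\rangle):x\in K\}\subset X\times X^*\times\mathbb R .$$
This set is weakly compact and weakly metrizable. The *defect* of $\nu=(a,p,r)\in\mathcal N_K$ is $c(\nu)=r-\langle p,a\rangle$. For $u\in K$, consider the following conditions on sequences $\nu_n=(a_n,p_n,r_n)\in\mathcal N_K$.

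- $(U_u)$ If $a_n\to u$ and $c(\nu_n)\to0$, then $p_n\to Tu$.
- $(P_u)$ If $a_n\rightharpoonup u$ and $r_n-\langle p_n,u\rangle\to0$, then $p_n\to Tu$.

We say that $(U)$, respectively $(P)$, holds on $K$ if all defects are nonnegative and $(U_u)$, respectively $(P_u)$, holds for every $u\in K$.

Recall that $T:X\to X^*$ is *pseudomonotone* [3] if $x_n\rightharpoonup x$ and $\limsup\langle Tx_n,x_n-x\rangle\le0$ imply
$$\liminf\langle Tx_n,x_n-y\rangle\ge\langle Tx,x-y\rangle,\qquad y\in X.$$
If $T$ is bounded on bounded sets, passing to subsequences shows that this is equivalent to the following condition on every $\mathcal N_K$:
$$c(\nu)\ge0,\qquad\text{and}\qquad c(\nu)=0\ \Longrightarrow\ p=Ta. \tag{3}$$

The next lemma is a version of Minty's argument.

**Lemma 7.** *Let $K\subset K'$. Suppose that a bounded operator $T$ is the diagonal of a generalized relaxed semimonotone mapping $A$ on $K'$, with term $\alpha$. Then*
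$$\langle p-A(a,y),y-a\rangle\le c(\nu)-\alpha(a,y),\qquad \nu=(a,p,r)\in\mathcal N_K,\ y\in K'. \tag{4}$$
*In particular, all defects are nonnegative. If $\alpha$ is uniform, $u\in K\cap\operatorname{int}K'$, and $A$ is norm continuous at $(u,u)$, then $(U_u)$ holds.*

*Proof.* Let $(x_k,Tx_k,\langle Tx_k,x_k\rangle)\rightharpoonup\nu$. Passing to the limit in
$$\langle A(x_k,y)-Tx_k,y-x_k\rangle\ge\alpha(x_k,y)$$
gives (4). The choice $y=a$ gives $c(\nu)\ge0$.

Now let $a_n\to u$, $c(\nu_n)\to0$, and $\varepsilon>0$. Fix a sufficiently small $t>0$, and apply (4) with $y=a_n+tw$, $\|w\|=1$. For large $n$ we obtain $t\|p_n-Tu\|\le c(\nu_n)+2\varepsilon t$. Thus $p_n\to Tu$. $\square$

**Proposition 8.** *Let $T:X\to X^*$ be continuous and bounded on bounded sets. The following are equivalent:*

- (a) *$T$ is pseudomonotone;*
- (b) *$T$ is generalized relaxed monotone on every $K$;*
- (c) *on every $K$, $T$ is the diagonal of a generalized relaxed semimonotone mapping.*

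*Proof.* Assume (a), and put
$$h(x,y)=\max\{\langle p,y\rangle-r:(x,p,r)\in\mathcal N_K\},\qquad \alpha(x,y)=\langle Ty,y-x\rangle-h(x,y).$$
By compactness, $h(\cdot,y)$ is weakly upper semicontinuous. Since $h(x,y)\ge\langle Tx,y-x\rangle$, inequality (2) holds. Let $w=y-x$. A maximizer in $h(x,x+tw)$, with functional $p_t$ and defect $c_t\ge0$, satisfies
$$t\langle Tx,w\rangle\le h(x,x+tw)=t\langle p_t,w\rangle-c_t .$$
So $c_t\to0$ as $t\to0^+$, and $p_t\rightharpoonup Tx$ by (3). This gives (1), and hence (b).

For (b)$\Rightarrow$(c), take $A(u,v)=Tv$. Finally assume (c), and choose $K'$ with $K\subset\operatorname{int}K'$. Defects are nonnegative by Lemma 7. If $c(\nu)=0$, put $y=a+tw$ in (4), divide by $t$, and let $t\to0^+$. This gives $p=Ta$, so (3) holds. $\square$

## 3. Main Results

We begin with the construction on which the positive results rest.

**Theorem 9.** *Let $T:K\to X^*$ be bounded.*

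- (i) *If $(U)$ holds on $K$, there is a jointly continuous $A:K\times X\to X^*$ such that $A(u,\cdot)$ is monotone and $A(u,u)=Tu$ for all $u\in K$.*
- (ii) *If $(P)$ holds on $K$, there is such an $A$ for which every $A(u,\cdot)$ is the derivative of a convex function.*

*Proof.* Put $\kappa=1$ in case (i) and $\kappa=0$ in case (ii). Write $\mathcal N=\mathcal N_K$ and $M=\sup_K\|Tx\|$.

*Step 1. A family of convex sets.* Let $O_1,O_2,\dots$ be a base of nonempty sets for the norm topology of $\mathcal N$. The set $K$ is totally bounded for $|\cdot|_0$. So for each $m$ there is a finite family
$$\nu_i=(a_i,p_i,r_i)\in\mathcal N,\qquad i\in I_m,$$
with the following property: if $l\le m$ and $(a,p,r)\in O_l$, some $i\in I_m$ satisfies $\nu_i\in O_l$ and $|a_i-a|_0\le m^{-2}$. Let $I$ be the disjoint union of the $I_m$, and write $m(i)=m$ for $i\in I_m$.

For $u\in K$ and $i\in I_m$, define
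$$b_i(u)=\max\{\langle p_i,u-a_i\rangle,0\}+\|S_mu-a_i\|_Z+m|u-a_i|_0+\frac1m, \tag{5}$$
$$d_i(u)=\big(p_i,\ S_mu,\ r_i+b_i(u)\big)\in X^*\times Z\times\mathbb R .$$
Each $d_i$ is continuous from the weak topology to the norm topology. Let $D(u)$ be the closed convex hull of the points $d_i(u)+(0,0,t)$, where $i\in I$ and $t\ge0$. For $(p,z,r)\in D(u)$ we have $\|p\|\le M$. Also, $z$ is bounded and $r$ is bounded below, uniformly in $u$.

If $\nu=(u,p,r)\in\mathcal N$, our choice of the families gives indices $i_k$ such that $m(i_k)\to\infty$, $\nu_{i_k}\to\nu$ in norm, and $m(i_k)|a_{i_k}-u|_0\to0$. Then $b_{i_k}(u)\to0$. Consequently,
$$(u,p,r)\in\mathcal N\ \Longrightarrow\ (p,u,r)\in D(u). \tag{6}$$

*Step 2. Continuity of $D$.* Let $u_n\rightharpoonup u$ in $K$. We claim that:

- (D1) every point of $D(u)$ is a norm limit of points of $D(u_n)$;
- (D2) if $d_n\in D(u_n)$ and $d_n\rightharpoonup d$, then $d\in D(u)$.

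Property (D1) follows from the continuity of each $d_i$.

Suppose that (D2) fails. Choose a continuous linear functional $\phi$ with $\phi(d)>\sup_{D(u)}\phi$. Its coefficient of $r$ is nonpositive. Since $r$ is bounded below on $D(u)$, a small perturbation makes this coefficient negative and preserves the strict inequality. Choose $i_n$ with
$$\phi(d_{i_n}(u_n))\ge\phi(d_n)-1/n .$$
Then $b_{i_n}(u_n)$ is bounded. After passing to a subsequence, either $i_n$ is constant or $m(i_n)\to\infty$. In the first case, $d_{i_n}(u_n)$ converges to a point of $D(u)$, which is a contradiction.

In the second case, (5) gives $a_{i_n}\rightharpoonup u$, so we may assume that $\nu_{i_n}\rightharpoonup(u,p,r)\in\mathcal N$. The sequence $S_{m(i_n)}u_n$ is bounded and converges coordinatewise to $u$, so it converges weakly to $u$. Since $b_i\ge0$, we get $\phi(d)\le\phi(p,u,r)$. This contradicts (6).

*Step 3. Definition of $A$.* For $v\in X$ and $d=(p,z,r)\in D(u)$, put
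$$F(u,v,d)=\langle p,v\rangle-r+|v-u|_0^2\,(M^2-\|p\|^2)-\kappa j(v-z).$$
This function is continuous and concave in $d$, and it tends to $-\infty$ as $r\to\infty$. It therefore attains its maximum $V(u,v)$ on $D(u)$. Using a maximizer, define
$$A(u,v)=p+2(M^2-\|p\|^2)\,C(v-u)+\kappa\,j'(v-z)|_X . \tag{7}$$
The next two steps show that (7) is independent of the maximizer and is jointly continuous.

Let $u_n\rightharpoonup u$ and $v_n\to v$, and let $d_n=(p^n,z^n,r^n)$ be any maximizers at $(u_n,v_n)$. By (D1),
$$\liminf F(u_n,v_n,d_n)\ge V(u,v). \tag{8}$$
In particular, $(d_n)$ is bounded.

*Step 4. The case $v\ne u$.* Since $|v-u|_0>0$, strict convexity shows that all maximizers at $(u,v)$ have the same $p$ and the same $\kappa z$. Let $d_n\rightharpoonup d=(p,z,r)$ along a subsequence. By (D2) and weak lower semicontinuity of norms,
$$\limsup F(u_n,v_n,d_n)\le F(u,v,d)\le V(u,v).$$
Comparison with (8) shows that $d$ is a maximizer, that $\|p^n\|\to\|p\|$, and that $\kappa j(v_n-z^n)\to\kappa j(v-z)$. Hence $p^n\to p$ and $\kappa z^n\to\kappa z$ in norm. These limits do not depend on the subsequence.

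*Step 5. The case $v=u$.* We prove that $p^n\to Tu$ and $\kappa z^n\to\kappa u$. By (6), the point $(Tu,u,\langle Tu,u\rangle)$ belongs to $D(u)$, so $V(u,u)\ge0$. Choose finitely supported probability vectors $\lambda^n$ on $I$ such that
$$\Big\|p^n-\sum_i\lambda_i^np_i\Big\|+\Big\|z^n-\sum_i\lambda_i^nS_{m(i)}u_n\Big\|_Z\le\frac1n,\qquad \sum_i\lambda_i^n\big(r_i+b_i(u_n)\big)\le r^n+\frac1n .$$
Put $\gamma_i^n=r_i-\langle p_i,u\rangle+b_i(u_n)$. Since $v_n\to u$ and $|v_n-u_n|_0\to0$, inequality (8) gives
$$\limsup_n\Big[\sum_i\lambda_i^n\gamma_i^n+\kappa j(u-z^n)\Big]\le0. \tag{9}$$
For each fixed $i$, formula (5) gives
$$\lim_n\gamma_i^n\ge c(\nu_i)+1/m(i)>0. \tag{10}$$

Suppose that indices $i_n$ satisfy $\limsup\gamma_{i_n}^n\le0$, possibly along a subsequence. Then $m(i_n)\to\infty$ by (10), and $b_{i_n}(u_n)$ is bounded. Thus $a_{i_n}\rightharpoonup u$. Every weak cluster point of $\nu_{i_n}$ has first coordinate $u$ and nonnegative defect, so
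$$\liminf\big(r_{i_n}-\langle p_{i_n},u\rangle\big)\ge0 .$$
It follows that
$$a_{i_n}\rightharpoonup u,\qquad r_{i_n}-\langle p_{i_n},u\rangle\to0,\qquad b_{i_n}(u_n)\to0. \tag{11}$$
In particular, $\liminf_n\inf_i\gamma_i^n\ge0$. Now (9) yields
$$\sum_i\lambda_i^n|\gamma_i^n|\to0,\qquad \kappa z^n\to\kappa u. \tag{12}$$

By (10) and (12), $\lambda_i^n\to0$ for each $i$. As every $I_m$ is finite, it follows that $\sum_i\lambda_i^n\|S_{m(i)}u-u\|_Z\to0$. If $\kappa=1$, then (12) gives
$$\sum_i\lambda_i^nS_{m(i)}(u_n-u)\to0 .$$
Applying Lemma 5 to $w=u_n-u$, we obtain, for either value of $\kappa$,
$$\sum_i\lambda_i^n\Big(|\gamma_i^n|+\kappa\|S_{m(i)}u_n-u\|_Z\Big)\to0. \tag{13}$$

Suppose that $p^n\not\to Tu$. The $p_i$ are bounded. So, for some $\varepsilon>0$ and along a subsequence, the set $\{i:\|p_i-Tu\|\ge\varepsilon\}$ has $\lambda^n$-weight at least $\varepsilon$. By (13), we can choose $i_n$ in this set with
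$$|\gamma_{i_n}^n|+\kappa\|S_{m(i_n)}u_n-u\|_Z\to0 .$$
Then (11) holds. If $\kappa=0$, this contradicts $(P_u)$. If $\kappa=1$, then (5) and (11) give $a_{i_n}\to u$ in norm and $c(\nu_{i_n})\to0$, which contradicts $(U_u)$.

Taking constant sequences, we see that every maximizer at $(u,u)$ has $p=Tu$ and $\kappa z=\kappa u$. Thus $A$ is well defined and $A(u,u)=Tu$. Steps 4 and 5, the compactness of $C$, and the continuity of $j'$ give joint continuity.

*Step 6. Monotonicity.* Fix $u$ and write $F=L(v,d)-\kappa j(v-z)$. The function $L$ is convex in $v$, because $\|p\|\le M$, and it is concave in $d$. Let $d_1,d_2$ be maximizers at $v_1,v_2$. Put $w_k=v_k-z_k$ and $q_k=\partial_vL(v_k,d_k)$. Optimality along the segment $[d_1,d_2]$ and concavity give
$$L(v_1,d_2)-L(v_1,d_1)\le\kappa\langle j'(w_1),z_1-z_2\rangle,$$
$$L(v_2,d_1)-L(v_2,d_2)\le\kappa\langle j'(w_2),z_2-z_1\rangle .$$
By convexity in $v$, the sum of the left sides is at least $-\langle q_1-q_2,v_1-v_2\rangle$. Therefore
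$$\langle A(u,v_1)-A(u,v_2),v_1-v_2\rangle\ge\kappa\langle j'(w_1)-j'(w_2),w_1-w_2\rangle\ge0 .$$

If $\kappa=0$, then $V(u,\cdot)$ is a maximum of convex functions, and $A(u,v)$ is a subgradient of it at $v$. Since $A(u,\cdot)$ is norm continuous, it is the Fréchet derivative of $V(u,\cdot)$. $\square$

We can now answer the question posed in the Introduction.

**Theorem 10.** *Let $T:X\to X^*$ be continuous and bounded on bounded sets. The following are equivalent:*

- (a) *on every $K$, $T$ is generalized relaxed monotone with a uniform term;*
- (b) *on every $K$, $T$ is the diagonal of a jointly continuous generalized relaxed semimonotone mapping with a uniform term;*
- (c) *$(U)$ holds on every $K$;*
- (d) *on every $K$, $T$ is the diagonal of a jointly continuous semimonotone mapping.*

*Proof.* For (a)$\Rightarrow$(b), take $A(u,v)=Tv$. For (b)$\Rightarrow$(c), apply Lemma 7 to a ball $K'$ with $K\subset\operatorname{int}K'$. Theorem 9 gives (c)$\Rightarrow$(d).

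If $A$ is as in (d), put
$$\alpha(x,y)=\langle A(y,y)-A(x,y),y-x\rangle .$$
This function is weakly continuous in $x$. Joint continuity of $A$ gives (1) and uniformity. Inequality (2) follows from the monotonicity of $A(x,\cdot)$. $\square$

For sufficiently smooth operators, the uniformity is automatic.

**Theorem 11.** *Let $T:X\to X^*$ be Fréchet differentiable, with derivative uniformly continuous on bounded sets. Then $T$ is pseudomonotone if and only if, on every $K$, it is the diagonal of a jointly continuous semimonotone mapping.*

*Proof.* The operator $T$ is Lipschitz on bounded sets. The "if" part follows from Proposition 8. Conversely, let $T$ be pseudomonotone. By (3) and Theorem 9, it suffices to prove $(U_u)$.

Suppose that $a_n\to u$, $c_n=c(\nu_n)\to0$, and $\|p_n-Tu\|\ge\delta>0$. By (3), $p_n\rightharpoonup Tu$. Choose unit vectors $e_n$ with $\langle p_n-Tu,e_n\rangle\ge\delta$, and pass to a subsequence with $e_n\rightharpoonup e$. The vectors $f_n=e_n-e$ satisfy
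$$f_n\rightharpoonup0,\qquad\|f_n\|\le2,\qquad\liminf\langle p_n,f_n\rangle\ge\delta .$$
There are a constant $L$ and a function $\omega$, with $\omega(t)\to0$ as $t\to0^+$, such that for $x\in K$, $\|f\|\le2$, and $0<t\le1$,
$$\|T(x-tf)-Tx\|\le2Lt,\qquad \|T(x+tf)+T(x-tf)-2Tx\|\le t\omega(t). \tag{14}$$

Choose $x_{n,k}\in K$ with $(x_{n,k},Tx_{n,k},\langle Tx_{n,k},x_{n,k}\rangle)\rightharpoonup\nu_n$ as $k\to\infty$. Fix $t$. Since defects are nonnegative on every ball,
$$\liminf_k\langle T(x_{n,k}+tf_n),x_{n,k}-a_n\rangle\ge0 .$$
Put $y_{n,k}=x_{n,k}-tf_n$. Then (14) gives
$$\limsup_k\langle Ty_{n,k},x_{n,k}-a_n\rangle\le2c_n+t\omega(t)\operatorname{diam}K,$$
$$\liminf_k\langle Ty_{n,k},f_n\rangle\ge\langle p_n,f_n\rangle-4Lt .$$
Now $y_{n,k}-u=(x_{n,k}-a_n)-tf_n+(a_n-u)$. Hence a suitable diagonal sequence $y_n=y_{n,k(n)}$ satisfies $y_n\rightharpoonup u$ and
$$\limsup\langle Ty_n,y_n-u\rangle\le t\big(\omega(t)\operatorname{diam}K+4Lt-\delta\big).$$
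For small $t$ the right side is negative, which contradicts (3). $\square$

Next we characterize the representations by convex potentials.

**Theorem 12.** *Let $T:X\to X^*$ be continuous and bounded on bounded sets. The following are equivalent:*

- (a) *if $x_n\rightharpoonup x$ and $\limsup\langle Tx_n,x_n-x\rangle\le0$, then $Tx_n\to Tx$ in norm;*
- (b) *for every $K$ there is $\Phi:K\times X\to\mathbb R$, convex and differentiable in its second variable, such that $\partial_v\Phi$ is jointly continuous and $\partial_v\Phi(u,u)=Tu$ on $K$.*

*Proof.* Assume (a). A sequence generating a negative defect would satisfy $Tx_n\to Tx$, which forces that defect to be zero. So all defects are nonnegative.

Let $\nu_n$ be as in $(P_u)$. By the definition of $\mathcal N_K$ and weak lower semicontinuity of the norm, there are $x_n\in K$ with
$$x_n\rightharpoonup u,\qquad\langle Tx_n,x_n-u\rangle\to0,\qquad\|p_n-Tu\|\le\|Tx_n-Tu\|+1/n .$$
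Thus $p_n\to Tu$, and Theorem 9(ii) gives (b).

Conversely, let $(x_n)$ be as in (a). Choose $K$ containing this sequence, and put $A=\partial_v\Phi$. Adding the three subgradient inequalities for $\Phi(x_n,\cdot)$ along the cycle $x,\ x_n,\ x+w$ gives
$$\langle Tx_n-A(x_n,x+w),w\rangle\le\langle Tx_n-A(x_n,x),x_n-x\rangle .$$
The right side is independent of $w$ and has upper limit at most zero. Given $\varepsilon>0$, joint continuity provides $t>0$ such that $\|A(x_n,x+w)-Tx\|\le\varepsilon$ for all $\|w\|\le t$ and all large $n$. Taking the supremum over these $w$ gives $\limsup\|Tx_n-Tx\|\le\varepsilon$. $\square$

Condition (a) holds for every continuous operator of class $(S_+)$, that is, one for which the hypothesis of (a) implies $x_n\to x$. If such an operator is bounded on bounded sets, the solutions of its variational inequality on $K$ are exactly the points $u\in K$ that minimize $\Phi(u,\cdot)$ over $K$. A skew-adjoint isometry of $\ell^2$ is monotone but fails (a). So the classes in Theorems 10 and 12 differ.

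The following example shows that a relaxation term can be indispensable. It also shows that uniform continuity of the derivative in Theorem 11 cannot be weakened to continuity.

**Example 13.** Let $H$ be the Hilbert sum of countably many copies of $\mathbb R\oplus\ell^2$. Write $x=(x_n)$, with $x_n=(b_n,z_n)$. Put $\varepsilon_n=2^{-n}$ and define
$$Tx=(T_nx_n)_n,\qquad T_n(b,z)=\Big(\|z\|^2,\ \sqrt{b^2+\varepsilon_n^2}\;z\Big).$$
*This operator is of class $C^1$, Lipschitz on bounded sets, and pseudomonotone. Hence it is generalized relaxed monotone on every $K$. If $K$ has interior points, no generalized relaxed semimonotone mapping on $K$ with diagonal $T$ has a uniform term, whether or not it is jointly continuous. In particular, no semimonotone mapping on $K$ has diagonal $T$.*

*Proof.* Each $T_n$ is smooth and vanishes at zero, and
$$\|T_n'(b,z)\|\le3\|z\|+|b|+\varepsilon_n .$$
So $T$ is Lipschitz on bounded sets. The same bound shows that $\sup_n\|T_n'(x_n+h_n)-T_n'(x_n)\|\to0$ as $\|h\|\to0$. Thus $T$ is of class $C^1$.

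Let $x^k\rightharpoonup x$ with $\limsup\langle Tx^k,x^k-x\rangle\le0$, and put $\Delta_n^k=\langle T_nx_n^k,x_n^k-x_n\rangle$. For fixed $n$, as $k\to\infty$,
$$\Delta_n^k=\sqrt{b_n^2+\varepsilon_n^2}\,\|z_n^k-z_n\|^2+o(1).$$
Moreover,
$$\langle T_n(b,z),(b,z)\rangle=\Big(b+\sqrt{b^2+\varepsilon_n^2}\Big)\|z\|^2\ge0 .$$
Consequently,
$$\sum_{n>N}\Delta_n^k\ge-\|Tx^k\|\Big(\sum_{n>N}\|x_n\|^2\Big)^{1/2},$$
and the right side tends to zero as $N\to\infty$, uniformly in $k$. It follows that $z_n^k\to z_n$ for every $n$, and that $\langle Tx^k,x^k-x\rangle\to0$. Hence $Tx^k\rightharpoonup Tx$. This proves pseudomonotonicity, and Proposition 8 applies.

Now let $T$ be the diagonal of a generalized relaxed semimonotone mapping $A$ on $K$, with term $\alpha$. The points whose coordinate $b_n$ equals $2\varepsilon_n$ for all large $n$ are dense in $H$. Choose such a point $y$ and a number $\rho>0$ so that the ball of radius $2\rho$ about $y$ lies in $K$.

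Let $f_n$ be the unit vector of the $n$th summand $\mathbb R$, and put $a^n=y-2\varepsilon_nf_n$. For large $n$, the coordinate $b_n$ of $a^n$ is zero. Let $(e_k)$ be an orthonormal sequence in the $n$th summand $\ell^2$. As $k\to\infty$, the points $a^n+\rho e_k\in K$ generate an element of $\mathcal N_K$ with
$$a=a^n,\qquad p=Ta^n+\rho^2f_n,\qquad c=\rho^2\varepsilon_n .$$
Inequality (4) therefore gives
$$\frac{\alpha(a^n,y)}{\|a^n-y\|}\le-\frac{\rho^2}{2}+\|A(a^n,y)-Ta^n\| .$$
Since $a^n\to y$, both $A(a^n,y)$ and $Ta^n$ tend to $Ty$. Thus $\alpha$ is not uniform. $\square$

Without joint continuity, condition $(U)$ remains necessary at most points. The proof is the classical Baire category argument for separately continuous mappings.

**Proposition 14.** *Let $T:K\to X^*$ be bounded and continuous, and suppose that it is the diagonal of a semimonotone mapping $A$. Then $(U_u)$ holds for all $u$ in a dense $G_\delta$ subset of $\operatorname{int}K$.*

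*Proof.* Let $E_{l,k}$ consist of those $v\in\operatorname{int}K$ such that
$$\|A(x,v)-A(x',v)\|\le1/l\quad\text{whenever }x,x'\in K\text{ and }|x-x'|_0\le1/k .$$
A monotone hemicontinuous operator on an open set is norm-to-weak continuous [16]. So $E_{l,k}$ is relatively closed. Each $A(\cdot,v)$ is uniformly continuous on the compact space $(K,|\cdot|_0)$, so $\bigcup_kE_{l,k}=\operatorname{int}K$.

By Baire's theorem, $\bigcap_l\bigcup_k\operatorname{int}E_{l,k}$ is a dense $G_\delta$ subset of $\operatorname{int}K$. At each of its points $u$, we have $A(x,v)-Tv\to0$ as $x,v\to u$. Hence $A$ is norm continuous at $(u,u)$, and Lemma 7 applies. $\square$

Finally, we return to vector variational-like inequalities.

**Corollary 15.** *Let $\eta:X\times X\to X$ be continuous and affine in its first argument, with $\eta(x,y)+\eta(y,x)=0$. Let $A:X\times X\to L(X,\mathbb R^N)$ be jointly continuous, with diagonal bounded on bounded sets. Suppose that*
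$$\langle A(u,y)-A(u,x),\eta(y,x)\rangle-\alpha(x,y)\in\mathbb R_+^N,\qquad u,x,y\in X,$$
*where each coordinate of $\alpha$ is a uniform relaxation term on every $K$. Then, for every $K$, there is a jointly continuous $B:K\times K\to L(X,\mathbb R^N)$ such that*
$$\langle B(u,y)-B(u,x),y-x\rangle\in\mathbb R_+^N,\qquad \langle B(u,u),v-u\rangle=\langle A(u,u),\eta(v,u)\rangle$$
*for all $u,v,x,y\in K$.*

*Proof.* The mapping $\eta(\cdot,x)$ is continuous, affine, and zero at $x$. Hence $\eta(y,x)=Q_x(y-x)$ for some $Q_x\in L(X,X)$. Skew symmetry shows that $x\mapsto Q_x$ is affine, and it is Lipschitz by the uniform boundedness principle. It also gives $\eta(y,x)=Q_y(y-x)$. Each coordinate of $A(u,v)\circ Q_v$ therefore satisfies Theorem 10(b). Apply that theorem to each coordinate. $\square$

**Remark 16.** Under the hypotheses of Corollary 15, the vector variational-like inequality of [7] on $K$ coincides with one having $\alpha=0$ and $\eta(y,x)=y-x$. By Remark 3 and Theorem 10, continuous operators that are bounded on bounded sets and satisfy (2) with a term of Fang and Huang or of Dubinskii belong to Chen's class on every $K$.

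Example 13 shows that this fails for the terms of Definition 1. The failure persists for every nonzero closed convex pointed cone $P$. Indeed, multiply $T$ by a vector $e\in P\setminus\{0\}$. Composing a $P$-semimonotone representation with a functional that is nonnegative on $P$ and equals $1$ at $e$ would give a scalar one.

We have not determined whether Corollary 15 holds for nonsimplicial cones, or whether the jointly continuous case of Theorem 10 extends to mappings given only on $K\times K$. For representations that are not jointly continuous, Theorem 9 and Proposition 14 give a sufficient and a necessary condition, but not an exact characterization.
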